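# A Closed-Form Stackelberg Equilibrium for Smart Grid Pricing with Capacity-Limited Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Load-dependent electricity prices let a utility company steer flexible demand toward renewable supply. Cheng, Chen, Wu and Mu modeled this problem as a Stackelberg game in which users share a scheduling window and have fixed energy demands and constant power limits. They found an analytical equilibrium under an inequality condition on the data. This paper removes that condition. For any known supply and demand profiles and any known users in their model, we give a closed-form affine price, common to all users, together with its unique and strict Nash equilibrium. This equilibrium minimizes the company's cost over all feasible schedules. The price reduces to the earlier formula when the earlier condition holds, and the minimum cost is zero exactly when a majorization condition holds. We also prove that differentiable prices with positive slope cannot always be optimal if they use only the totals of the future profiles. An exponential price that uses no forecast comes arbitrarily close to the optimum.

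**Index Terms**—Stackelberg equilibrium, optimal pricing formula, smart grid, demand response, majorization.

## I. INTRODUCTION

A smart grid can meter consumption as it occurs and charge for it accordingly. This makes demand response (DR) possible: electric vehicles, electrolyzers and similar users move their consumption to hours with abundant wind and solar power, and controllable generators run more evenly. In price-based DR the utility company announces a tariff and the users then choose their schedules, so the interaction is a Stackelberg game.

Much is known about such games when individual users are negligible. The efficiency of equilibria in large charging populations is studied in [2], [3]. Prices match direct control in a mean-field limit [4], and learning such prices from context is studied in [5]. With finitely many users, each one takes account of its own effect on the price, which distorts the equilibrium. Maljkovic, Nilsson and Geroliminis [6] remove this distortion with explicit pricing policies, but assign a separate policy to each follower. In the related setting of atomic splittable routing, Swamy [7] and Yang and Zhang [8] show that optimal anonymous tolls exist. Those tolls come from solving an optimization problem, and no formula is given for them.

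The closest work is that of Cheng, Chen, Wu and Mu [1]. Their main theorem [1, Theorem 3.1] gives an explicit common price whose unique and strict Nash equilibrium makes controllable generation constant. It requires the ideal flexible load to be positive in every slot and to stay below a bound set by the least flexible user. For other data they propose a numerical search and expect an analytical equilibrium to be hard to obtain. We obtain one, and our contributions are as follows.

- For every instance of the model of [1], we give a Stackelberg equilibrium in closed form (Theorem 3.1). The price belongs to the affine family of [1], and the users' equilibrium is unique, strict and explicit. The formula uses the whole net supply profile and the users' demands and limits.
- We give a necessary and sufficient condition for the equilibrium cost to be zero. We also show that the formula of [1] is a special case of ours, and that it cannot reach zero cost outside the condition assumed there (Proposition 3.3).
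- We show that looking ahead is unavoidable for exact optimality with differentiable prices of positive slope (Theorem 3.2). Without any forecast, an exponential price approaches the optimum at an explicit rate (Theorem 3.3).

Several ingredients are known. The feasible total loads form a permutahedron [9], [10]. Optimization over such a set by a concave envelope, or isotonic regression, is classical [11], [12], so Proposition 3.1 is not new. The mere existence of an optimal affine price is also to be expected from the duality arguments of [7], [8]. The new step is the explicit construction of the price and its equilibrium in Proposition 3.2. Its product form was suggested by the closed-form estimates for triangular contingency tables [13], although here the triangular pattern is unknown and must be found as well. Potential functions are used as in [14], and exponential costs are a familiar device in load balancing [15].

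Section II describes the model. Section III states the results, and Section IV proves them. Section V works through two examples, and Section VI concludes.

## II. PROBLEM FORMULATION AND ASSUMPTIONS

We use the model of [1]. Table I lists the main notation.

**TABLE I. List of main notations**

| Notation | Description |
|---|---|
| $\mathcal N=\{1,\dots,n\}$, $T$ | Flexible users and number of slots |
| $g_i$, $m_i$ | Total demand and per-slot limit of user $i$ ($m_i$ is $\nu_i^{\max}$ in [1]) |
| $\tau_i=g_i/m_i$ | Time that user $i$ needs at full power |
| $\nu_i(t)$, $\nu_{\mathcal N}(t)$ | Load of user $i$ and total flexible load |
| $r(t)$, $w(t)$, $c(t)$ | Regular demand, uncontrollable supply, controllable supply |
| $y(t)$, $x(t)$ | Ideal and optimal feasible values of $\nu_{\mathcal N}(t)$ |
| $Y(k)$, $X(k)$ | Sums of $y(t)$ and $x(t)$ over $t\le k$ |

### A. Stackelberg Game Model

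*Demand side:* User $i$ has $0<g_i\le Tm_i$ and chooses a schedule in

$$\Omega_i=\Big\{\boldsymbol\nu_i\in[0,m_i]^T:\ \sum_{t=1}^T\nu_i(t)=g_i\Big\}.$$

A strategy combination $\boldsymbol\nu\in\prod_i\Omega_i$ is called *feasible*. Write $g_{\mathcal N}=\sum_i g_i$ and $\nu_{\mathcal N}(t)=\sum_i\nu_i(t)$.

*Supply side:* The sequences $r$ and $w$ are deterministic. Balance requires $c(t)=\nu_{\mathcal N}(t)+r(t)-w(t)$. The mean $\bar c$ of $c$ is the same for every feasible $\boldsymbol\nu$.

*Service side:* The company announces, for each slot, a price $\pi(t)=P_t(\nu_{\mathcal N}(t))$ that applies to all flexible users. The company and the users solve, respectively,

$$\min_{\boldsymbol\pi}\ u^l=\frac1T\sum_{t=1}^T[c(t)-\bar c]^2, \tag{1}$$

$$\min_{\boldsymbol\nu_i\in\Omega_i}\ u_i^f=\sum_{t=1}^T P_t(\nu_{\mathcal N}(t))\,\nu_i(t),\qquad i\in\mathcal N. \tag{2}$$

Define the ideal flexible load

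$$y(t):=\bar c+w(t)-r(t)=\frac{g_{\mathcal N}}T+w(t)-r(t)+\frac1T\sum_{s=1}^T[r(s)-w(s)]. \tag{3}$$

Then $c(t)-\bar c=\nu_{\mathcal N}(t)-y(t)$ and $\sum_t y(t)=g_{\mathcal N}$. We make no assumption on the sign or size of $y(t)$.

The game is unchanged by permuting slots or users. Unless stated otherwise, we label them so that

$$y(1)\ge\dots\ge y(T),\qquad \tau_1\le\dots\le\tau_n .$$

## III. ANALYSIS OF STACKELBERG GAME MODEL

### A. Stackelberg Equilibrium

A feasible $\boldsymbol\nu$ is a *Nash equilibrium* (NE) of (2) if no user can lower its cost by changing its own schedule. It is *strict* if every such change raises that user's cost. A pair $(\boldsymbol\pi,\boldsymbol\nu)$ is a *Stackelberg equilibrium* (SE) if $\boldsymbol\nu$ is an NE under $\boldsymbol\pi$ and no price has an NE with smaller $u^l$. An SE is *perfect* if $u^l=0$.

The prices considered in [1] form the affine family

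$$\pi(t)=\frac{\nu_{\mathcal N}(t)+\widetilde r(t)}{\widetilde w(t)},\qquad \widetilde w(t)>0. \tag{4}$$

Theorem 3.1 of [1] states that

$$\pi^*(t)=1+\frac1n+\frac{\nu_{\mathcal N}(t)}{y(t)} \tag{5}$$

gives a perfect SE, with the unique and strict NE $\nu_i^*(t)=g_iy(t)/g_{\mathcal N}$, provided that

$$0<y(t)\le g_{\mathcal N}/\tau_n,\qquad 1\le t\le T. \tag{6}$$

### B. Main Results

For $0\le j\le n$, put $G_j=\sum_{i\le j}g_i$ and $M_j=\sum_{i>j}m_i$. For real $\theta\ge0$, define

$$F(\theta):=\sum_{i\in\mathcal N}\min\{g_i,\theta m_i\}=\min_{0\le j\le n}(G_j+\theta M_j). \tag{7}$$

The function $F$ is concave and nondecreasing, and $F(T)=g_{\mathcal N}$. Under any feasible $\boldsymbol\nu$, any $k$ slots carry a total load of at most $F(k)$. We call a sequence $x$ *admissible* if

$$x(1)\ge\dots\ge x(T)\ge0,\qquad X(T)=g_{\mathcal N},\qquad X(k)\le F(k)\ \text{ for all }k.$$

We first identify the best total load. Let $\Delta(k)=Y(k)-F(k)$ for $0\le k\le T$, so that $\Delta(0)=\Delta(T)=0$. Its least concave majorant is

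$$E(k):=\max_{\substack{0\le k_1\le k\le k_2\le T\\ k_1<k_2}}\frac{(k_2-k)\Delta(k_1)+(k-k_1)\Delta(k_2)}{k_2-k_1}. \tag{8}$$

Set

$$e(t):=E(t)-E(t-1),\qquad x(t):=y(t)-e(t),\qquad \hat c(t):=\bar c-e(t). \tag{9}$$

**Proposition 3.1.** The sequence $x$ in (9) is admissible. For every feasible $\boldsymbol\nu$ and every convex $\phi:\mathbb R\to\mathbb R$,

$$\sum_t\phi(c(t))\ge\sum_t\phi(\hat c(t)).$$

We next construct a price that induces an arbitrary admissible $x$. Let $T_0$ be the last slot with $x(T_0)>0$. For $t\le T_0$, define

$$\sigma(t):=\min_{j:\,M_j<x(t)}\frac{G_j+tM_j-X(t)}{x(t)-M_j},\qquad \theta(t):=t+\sigma(t). \tag{10}$$

The index $j=n$ always qualifies. Geometrically, $\theta(t)$ is the last point at which the line through $(t,X(t))$ with slope $x(t)$ meets the graph of $F$.

Lemma 4.2 shows that $\sigma\ge0$ and $\sigma(T_0)=0$. The zeros of $\sigma$ therefore cut $\{1,\dots,T_0\}$ into consecutive *blocks*, each ending at a zero. Let $b(t)$ be the last slot of the block containing $t$, and put

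$$h(t):=x(b(t))\prod_{s=t}^{b(t)-1}\frac{1+\sigma(s+1)}{\sigma(s)},\qquad t\le T_0. \tag{11}$$

Put $h(t):=1$ for $t>T_0$. For every $t$, let $\ell(t)$ be the number of blocks that end before $t$. Our pricing formula is

$$\boxed{\ \hat\pi(t):=2+\frac1n+\ell(t)+\frac{\nu_{\mathcal N}(t)-x(t)}{h(t)}.\ } \tag{12}$$

For each user, define

$$t_i:=\min\{t\le T_0:\theta(t)\ge\tau_i\},\qquad \lambda_i:=\frac{g_i-(t_i-1)m_i}{(1+\sigma(t_i))\,h(t_i)}, \tag{13}$$

$$\hat\nu_i(t):=\begin{cases}m_i,& t<t_i,\\ \lambda_ih(t),& t_i\le t\le b(t_i),\\ 0,& t>b(t_i).\end{cases} \tag{14}$$

**Proposition 3.2.** For every admissible $x$, the quantities (10)–(14) are well defined. The price $\hat{\boldsymbol\pi}$ belongs to the family (4) and is positive for all nonnegative loads. Under this price, $\hat{\boldsymbol\nu}$ is the unique NE of (2), it is strict, and $\hat\nu_{\mathcal N}=x$.

The two propositions give the main theorem.

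**Theorem 3.1 (SE in closed form).** Let $r$ and $w$ be arbitrary and let $0<g_i\le Tm_i$ for all $i$. Define $x$ by (9), and define $\hat{\boldsymbol\pi}$ and $\hat{\boldsymbol\nu}$ by (10)–(14). Then:

i) $\hat{\boldsymbol\nu}$ is the unique NE of (2) under $\hat{\boldsymbol\pi}$, and it is strict.

ii) $(\hat{\boldsymbol\pi},\hat{\boldsymbol\nu})$ is an SE of (1)–(2), with cost
$$\hat u^l=\frac1T\sum_{t=1}^T e(t)^2 .$$
Moreover, $\hat{\boldsymbol\nu}$ minimizes $\sum_t\phi(c(t))$ over all feasible combinations, simultaneously for all convex $\phi:\mathbb R\to\mathbb R$.

iii) A perfect SE exists if and only if
$$\sum_{t=1}^k y(t)\le\sum_{i\in\mathcal N}\min\{g_i,km_i\},\qquad k=1,\dots,T-1. \tag{15}$$
In that case $x=y$ and $(\hat{\boldsymbol\pi},\hat{\boldsymbol\nu})$ is perfect.

*Remark 1.* Condition (6) can be much stronger than (15). If a single user has $g_i=Tm_i$, however small that user is, then (6) forces $w-r$ to be constant. Such a user adds only $km_i$ to the right side of (15).

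*Remark 2.* All parameters in (8)–(13) can be computed with $O((n+T)\log(n+T))$ arithmetic operations. After sorting, $E$ is the upper hull of $T+1$ points, and each $\theta(t)$ and each $t_i$ is found by binary search. Also, every feasible total load is admissible once its slots are sorted. Proposition 3.2 therefore applies to any other objective that depends only on the total load, once a minimizer is known.

The next result turns the sufficient condition of [1, Corollary 3.1] into an exact one.

**Corollary 3.1.** There is an SE with $c\equiv0$, in which uncontrollable sources meet all demand without surplus, if and only if both of the following hold:

- $\sum_t[w(t)-r(t)]=g_{\mathcal N}$;
- for each $k$, the $k$ largest values of $w-r$ sum to at most $F(k)$.

We now compare (12) with (5).

**Proposition 3.3.**

i) If (6) holds, then $\hat{\boldsymbol\pi}=\boldsymbol\pi^*$ and $\hat{\boldsymbol\nu}=\boldsymbol\nu^*$.

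ii) If $y(t)>0$ for all $t$ and (5) gives a perfect SE, then (6) holds.

iii) Suppose that $T\ge2$ and all inequalities in (15) are strict. Then the equilibrium value of $\hat\pi(t)$ is the same in all slots. Every price in (4) that gives a perfect SE with this property equals $\alpha\hat{\boldsymbol\pi}+\beta$ for some constants $\alpha>0$ and $\beta$.

Formula (12) uses the whole profile $w-r$, whereas (5) uses only its current value and its mean. The next theorem shows that some additional knowledge is necessary. In this theorem slots are in chronological order. Call a pricing rule *causal* if the function $P_t$ is determined by $t$, $T$, the users' data, the totals $\sum_s r(s)$ and $\sum_s w(s)$, and the values $r(s),w(s)$ for $s\le t$. Formula (5) is causal in this sense.

**Theorem 3.2.** Let $T=4$, $n=2$, $(g_1,m_1)=(11,4)$, $(g_2,m_2)=(9,9)$ and $r\equiv0$. Both instances

$$w=(8,2,9,1)\qquad\text{and}\qquad w=(8,2,8,2)$$

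have a perfect SE. No causal rule whose functions $P_t$ are differentiable with $P_t'>0$ has an NE with $u^l=0$ in both instances.

If a small error is allowed, no forecast is needed. For $K>0$, consider

$$\pi_K(t):=\exp\big(K[\nu_{\mathcal N}(t)+r(t)-w(t)]\big),\qquad \eta_K:=\frac{\ln(1+K\max_i m_i)}{K}. \tag{16}$$

**Theorem 3.3.** For every instance of (1)–(2) and every $K>0$, the game (2) under $\boldsymbol\pi_K$ has a unique NE, and it is strict. At this NE,

$$\max_t|c(t)-\hat c(t)|\le\frac{T-1}{2}\,\eta_K,\qquad \sqrt{u^l}\le\sqrt{\hat u^l}+\eta_K\sqrt{\frac{T^2-1}{12}}.$$

*Remark 3.* Since $\eta_K\to0$ as $K\to\infty$, any accuracy can be reached with knowledge of only $T$ and an upper bound on the limits $m_i$. The drawback is that (16) can take extreme values for large $K$.

## IV. PROOFS OF MAIN RESULTS

For differentiable prices, the marginal cost of user $i$ in slot $t$ is

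$$D_i(t):=P_t(\nu_{\mathcal N}(t))+\nu_i(t)P_t'(\nu_{\mathcal N}(t)).$$

We repeatedly use the condition

$$D_i(s)\le D_i(t)\quad\text{whenever }\nu_i(s)>0\text{ and }\nu_i(t)<m_i. \tag{17}$$

Equivalently, each user has a *multiplier* $\kappa_i$ such that $D_i(t)\le\kappa_i$ where $\nu_i(t)>0$, and $D_i(t)\ge\kappa_i$ where $\nu_i(t)<m_i$.

**Lemma 4.1.** Under differentiable prices, every NE satisfies (17). Under a price of the form (4) or (16), exactly one feasible combination satisfies (17), and it is a strict NE.

The proof is in Appendix A. For the family (4), uniqueness and strictness were already shown in [1, Proposition 3.2].

**Lemma 4.2.** Let $x$ be admissible and let $t\le T_0$.

a) We have $\sigma(t)\ge0$ and $\sigma(T_0)=0$. For $\xi\ge0$, the inequality $F(t+\xi)\ge X(t)+\xi x(t)$ holds if and only if $\xi\le\sigma(t)$. Moreover,
$$F(\theta(t))=X(t-1)+(1+\sigma(t))x(t). \tag{18}$$

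b) The sequence $\theta$ is nondecreasing, and $\theta(T_0)\ge\tau_n$.

c) $\sum_{s=t}^{b(t)}h(s)=(1+\sigma(t))h(t)$.

d) The sequence $h$ is nonincreasing on each block, and $h(t)\ge x(t)$.

The proof is in Appendix B.

### A. Proofs of Propositions 3.1–3.3

*Proof of Proposition 3.1:* Since $E$ is the least concave majorant of $\Delta$, the sequence $e$ is nonincreasing, $E\ge\Delta$, and $E(0)=E(T)=0$. Also $E(k)=\Delta(k)$ whenever $e(k)>e(k+1)$. Hence $X=Y-E$ satisfies $X\le F$ and $X(T)=g_{\mathcal N}$, and

$$e(k)>e(k+1)\ \Longrightarrow\ X(k)=F(k). \tag{19}$$

If $e(k)=e(k+1)$, then $x(k)\ge x(k+1)$ because $y$ is nonincreasing. Otherwise, (19) and the concavity of $F$ give

$$x(k)\ge F(k)-F(k-1)\ge F(k+1)-F(k)\ge x(k+1).$$

Finally, $x(T)=g_{\mathcal N}-X(T-1)\ge g_{\mathcal N}-F(T-1)\ge0$. Thus $x$ is admissible.

Let $\boldsymbol\nu$ be feasible and put $Z(k)=\sum_{t\le k}\nu_{\mathcal N}(t)$, so that $Z(k)\le F(k)$. Let $p_t$ be the right derivative of $\phi$ at $\hat c(t)$. Then $p_t$ is nondecreasing in $t$, and $p_{k+1}>p_k$ implies $e(k)>e(k+1)$. Since $c-\hat c=\nu_{\mathcal N}-x$, convexity and summation by parts yield

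$$\sum_t[\phi(c(t))-\phi(\hat c(t))]\ge\sum_t p_t[\nu_{\mathcal N}(t)-x(t)]=\sum_{k=1}^{T-1}(p_{k+1}-p_k)[X(k)-Z(k)].$$

By (19), every term of the last sum is nonnegative. ∎

*Proof of Proposition 3.2:* By Lemma 4.2, the blocks and the slots $t_i$ exist, $h>0$, and $x(t)\le h(t)$ for all $t$. Thus (12) has the form (4) with $\widetilde w=h$, and it is at least $1+1/n$ for nonnegative loads.

*Step 1: $\hat{\boldsymbol\nu}$ is feasible.* If $t_i>1$, then $\tau_i>\theta(t_i-1)\ge t_i-1$. Hence $\lambda_i>0$, which is also clear when $t_i=1$. Since $\tau_i\le\theta(t_i)$,

$$\lambda_ih(t_i)=m_i\,\frac{\tau_i-(t_i-1)}{\theta(t_i)-(t_i-1)}\le m_i.$$

By Lemma 4.2 d), it follows that $0\le\hat\nu_i(t)\le m_i$ for all $t$. By Lemma 4.2 c) and (13),

$$\sum_t\hat\nu_i(t)=(t_i-1)m_i+\lambda_i(1+\sigma(t_i))h(t_i)=g_i.$$

*Step 2: the total load is $x$.* We claim that for every user $i$ and every $t\le T_0$,

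$$\sum_{s<t}\hat\nu_i(s)+(1+\sigma(t))\hat\nu_i(t)=\min\{g_i,\theta(t)m_i\}. \tag{20}$$

If $t<t_i$, the left side equals $\theta(t)m_i$. This is the minimum on the right, because $\theta(t)<\tau_i$.

If $t\ge t_i$, then $\theta(t)\ge\tau_i$ by Lemma 4.2 b), so the right side equals $g_i$. In this case

$$(1+\sigma(t))\hat\nu_i(t)=\sum_{s\ge t}\hat\nu_i(s).$$

For $t\le b(t_i)$ this is Lemma 4.2 c), and for $t>b(t_i)$ both sides vanish. So the left side of (20) also equals $g_i$, and the claim holds.

Summing (20) over $i$ and using (18), we obtain

$$\sum_{s<t}\hat\nu_{\mathcal N}(s)+(1+\sigma(t))\hat\nu_{\mathcal N}(t)=F(\theta(t))=\sum_{s<t}x(s)+(1+\sigma(t))x(t).$$

Induction on $t$ gives $\hat\nu_{\mathcal N}(t)=x(t)$ for $t\le T_0$. For $t>T_0$, both quantities are zero.

*Step 3: $\hat{\boldsymbol\nu}$ satisfies (17).* By Step 2,

$$D_i(t)=2+\frac1n+\ell(t)+\frac{\hat\nu_i(t)}{h(t)},\qquad 0\le\frac{\hat\nu_i(t)}{h(t)}\le\frac{x(t)}{h(t)}\le1.$$

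In particular, $0<\lambda_i\le1$. We check that $\kappa_i=2+1/n+\ell(t_i)+\lambda_i$ is a multiplier. There are four kinds of slots.

- If $t$ lies in a block before that of $t_i$, then $\hat\nu_i(t)=m_i$ and $\ell(t)\le\ell(t_i)-1$. Hence $D_i(t)\le\kappa_i$.
- If $t<t_i$ lies in the block of $t_i$, then $\hat\nu_i(t)=m_i$. By Lemma 4.2 d), (11) and (13),
$$\lambda_ih(t)\ge\lambda_ih(t_i-1)=m_i\,\frac{\tau_i-(t_i-1)}{\sigma(t_i-1)}>m_i,$$
where the last step uses $\tau_i>\theta(t_i-1)$. Hence $D_i(t)\le\kappa_i$.
- If $t_i\le t\le b(t_i)$, then $D_i(t)=\kappa_i$.
- If $t>b(t_i)$, then $\hat\nu_i(t)=0$ and $\ell(t)\ge\ell(t_i)+1$. Hence $D_i(t)\ge\kappa_i$.

Thus (17) holds. By Lemma 4.1, $\hat{\boldsymbol\nu}$ is the unique NE and it is strict. ∎

*Proof of Proposition 3.3:* i) Under (6),

$$Y(k)\le g_{\mathcal N}\min\{1,k/\tau_n\}\le F(k).$$

Hence $E\equiv0$, $x=y$ and $T_0=T$. The number $\xi=g_{\mathcal N}/y(1)-1\ge0$ satisfies $1+\xi\ge\tau_n$, so $F(1+\xi)=g_{\mathcal N}=Y(1)+\xi y(1)$. By Lemma 4.2 a) and b), $\theta(t)\ge\theta(1)\ge\tau_n$ for all $t$.

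Now (18) gives $\sigma(t)=[g_{\mathcal N}-Y(t)]/y(t)$, which is positive for $t<T$. There is thus one block, and $(1+\sigma(s+1))/\sigma(s)=y(s)/y(s+1)$. It follows that $h=y$, $\ell\equiv0$, $t_i=1$ and $\lambda_i=g_i/g_{\mathcal N}$, which proves i).

For ii) and iii), consider a price in (4) whose NE $\boldsymbol\nu$ has $\nu_{\mathcal N}=y$ and the same equilibrium price $q$ in all slots. Such a price has the form $q+[\nu_{\mathcal N}(t)-y(t)]/v(t)$ with $v>0$. Then $D_i(t)=q+\nu_i(t)/v(t)$. Writing the multiplier as $q+\mu_i$, we get $\mu_i>0$ because $g_i>0$, and

$$\nu_i(t)=\min\{m_i,\mu_iv(t)\}. \tag{21}$$

ii) The price (5) has this form with $v=y$. By (21),

$$\sum_i\min\{m_i/y(t),\mu_i\}=1\qquad\text{for all }t.$$

Each summand is nondecreasing in $t$, so each is constant. Therefore $\nu_i(t)=g_iy(t)/g_{\mathcal N}$, and the bounds $\nu_i(t)\le m_i$ give (6).

iii) Here $x=y$ and $y(T)>g_{\mathcal N}-F(T-1)\ge0$, so $T_0=T$. For $t<T$, all numerators in (10) are at least $F(t)-Y(t)>0$. Hence there is one block, and the equilibrium price is $2+1/n$ in every slot. By (21), or directly from Steps 1 and 3 above, $\hat\nu_i(t)=\min\{m_i,\lambda_ih(t)\}$.

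Take another such price. Rescale $v$ and the $\mu_i$ in (21) so that $v\ge h$ and $v(s)=h(s)$ for some $s$. If $\mu_i\le\lambda_i$, then $\nu_i(s)\le\hat\nu_i(s)$. If $\mu_i>\lambda_i$, then $\boldsymbol\nu_i\ge\hat{\boldsymbol\nu}_i$ in every slot, and equal totals force equality. Both combinations have total load $y(s)$ in slot $s$, so $\nu_i(s)=\hat\nu_i(s)$ for every $i$.

Since $y(1)<F(1)\le\sum_i m_i$, some user has $\hat\nu_i(1)<m_i$, and therefore $\lambda_ih(t)<m_i$ for all $t$. For this user, equality in slot $s$ gives $\mu_i=\lambda_i$. Then $\boldsymbol\nu_i\ge\hat{\boldsymbol\nu}_i$, so the two schedules coincide and $v=h$. Undoing the rescaling proves iii). ∎

### B. Proofs of Theorem 3.1, Corollary 3.1 and Theorems 3.2–3.3

*Proof of Theorem 3.1:* By Proposition 3.1, $x$ is admissible. Proposition 3.2 then gives i) and shows that the controllable supply at $\hat{\boldsymbol\nu}$ is $\hat c$. By Proposition 3.1, no feasible combination has a smaller value of $\sum_t\phi(c(t))$. Taking $\phi(z)=(z-\bar c)^2$ shows that no price can have an NE with smaller $u^l$. This proves ii).

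Finally, $\hat u^l=0$ if and only if $E\equiv0$. This holds if and only if $\Delta\le0$, which is (15). ∎

*Proof of Corollary 3.1:* We have $c\equiv0$ exactly when $\bar c=0$ and $u^l=0$. The first condition of the corollary says that $\bar c=0$, in which case $y=w-r$. Now apply Theorem 3.1 iii). ∎

*Proof of Theorem 3.2:* In both instances $\bar c=0$ and $y=w$. The values $F(1),F(2),F(3)$ are $13,17,20$. The sorted partial sums of $y$ are $9,17,19$ in the first instance and $8,16,18$ in the second. So (15) holds in both.

Suppose that a causal rule as in the statement has an NE with $\nu_{\mathcal N}=y$ in both instances. By causality, $P_1$ and $P_2$ are the same in both. For $t=1,2$, write $A_t=P_t(y(t))$ and $B_t=P_t'(y(t))>0$.

In the first instance, $\boldsymbol\nu_1\le(4,2,4,1)$ and $g_1=11$. This forces $\boldsymbol\nu_1=(4,2,4,1)$ and $\boldsymbol\nu_2=(4,0,5,0)$. Condition (17) for user 2 gives

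$$A_1+4B_1\le A_2. \tag{22}$$

In the second instance,

$$\boldsymbol\nu_1=(4,2,4,2)-\boldsymbol\varepsilon,\qquad \boldsymbol\nu_2=(4,0,4,0)+\boldsymbol\varepsilon,$$

where $\boldsymbol\varepsilon\ge0$ and $\sum_t\varepsilon_t=1$. Thus user 1 consumes in every slot, and user 2 is below its limit in every slot. By (22),

$$D_1(2)>A_2\ge A_1+4B_1\ge D_1(1).$$

Condition (17) then forces $\nu_1(1)=4$, that is, $\varepsilon_1=0$. Consequently,

$$D_2(1)=A_1+4B_1\le A_2<D_1(2). \tag{23}$$

If $\varepsilon_2>0$, then $D_2(2)>A_2\ge D_2(1)$, contrary to (17). So $\varepsilon_2=0$.

Choose $t=3$ if $\varepsilon_3>0$. Otherwise $\varepsilon_4=1$, and we choose $t=4$. In either case $\nu_1(t)<m_1$ and $0<\nu_1(t)\le\nu_2(t)$. Using (17) for both users and $P_t'>0$, we obtain

$$D_1(2)\le D_1(t)\le D_2(t)\le D_2(1),$$

which contradicts (23). ∎

*Proof of Theorem 3.3:* Lemma 4.1 gives the unique and strict NE $\boldsymbol\nu$. Let $\delta=c-\hat c=\nu_{\mathcal N}-x$, which has mean zero. We show that consecutive distinct values $\alpha>\beta$ of $\delta$ differ by at most $\eta_K$.

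Let $S=\{t:\delta(t)\ge\alpha\}$. The mean of $\delta$ on $S$ exceeds its overall mean, so $\sum_{t\in S}\delta(t)>0$. Hence some user $i$ consumes more on $S$ under $\boldsymbol\nu$ than under $\hat{\boldsymbol\nu}$. Its total demand is fixed, so there are $s\in S$ and $t\notin S$ with

$$\nu_i(s)>\hat\nu_i(s),\qquad \nu_i(t)<\hat\nu_i(t). \tag{24}$$

In particular, $\nu_i(s)>0$ and $\nu_i(t)<m_i$. Since $D_i(t)=e^{Kc(t)}(1+K\nu_i(t))$, condition (17) gives $c(s)-c(t)\le\eta_K$.

By (24), user $i$ can also move a small load from $t$ to $s$ starting at $\hat{\boldsymbol\nu}$. Since $\hat{\boldsymbol\nu}$ minimizes $u^l$, we must have $\hat c(s)\ge\hat c(t)$. Therefore

$$\alpha-\beta\le\delta(s)-\delta(t)\le\eta_K.$$

The sorted values of $\delta$ thus satisfy $|\delta_{(j)}-\delta_{(k)}|\le|j-k|\eta_K$. Averaging over $k$ gives $|\delta_{(j)}|\le(T-1)\eta_K/2$. Also,

$$\frac1T\sum_t\delta(t)^2=\frac1{2T^2}\sum_{j,k}(\delta_{(j)}-\delta_{(k)})^2\le\frac{T^2-1}{12}\,\eta_K^2.$$

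The triangle inequality applied to $c-\bar c=(\hat c-\bar c)+\delta$ completes the proof. ∎

*Remark 4.* The positive slope in Theorem 3.2 cannot be dropped. Suppose that (15) holds, and use the causal price $1+(\max\{\nu_{\mathcal N}(t)-y(t),0\})^2$. Every feasible combination with $\nu_{\mathcal N}=y$ is an NE, because each user pays the least possible amount $g_i$. For any other feasible combination, the argument for (24) with $S=\{t:\nu_{\mathcal N}(t)>y(t)\}$ gives $D_i(s)>1=D_i(t)$, contrary to (17). So the equilibria are exactly the combinations with $u^l=0$, but they are generally not unique.

## V. NUMERICAL EXAMPLES WITHOUT CONDITION (6)

Let $T=4$, and take three users with $m_i=2$ and $(g_1,g_2,g_3)=(2,4,6)$. Then $F(1),\dots,F(4)$ are $6,10,12,12$, and (6) requires $0<y(t)\le4$. Table II gives the exact SE for two profiles that violate this requirement.

**TABLE II. Two equilibria computed from (8)–(14)**

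| | Case A | Case B |
|---|---|---|
| $y$ | $(5,4,2,1)$ | $(6,5,1,0)$ |
| $x$ | $(5,4,2,1)$ | $(\frac{11}2,\frac92,\frac32,\frac12)$ |
| $\sigma$ | $(1,\frac12,\frac12,0)$ | $(\frac13,0,\frac13,0)$ |
| $h$ | $(9,6,2,1)$ | $(\frac{27}2,\frac92,\frac32,\frac12)$ |
| $\ell$ | $(0,0,0,0)$ | $(0,0,1,1)$ |
| $\hat{\boldsymbol\nu}_1$ | $(1,\frac23,\frac29,\frac19)$ | $(\frac32,\frac12,0,0)$ |
| $\hat{\boldsymbol\nu}_2$ | $(2,\frac43,\frac49,\frac29)$ | $(2,2,0,0)$ |
| $\hat{\boldsymbol\nu}_3$ | $(2,2,\frac43,\frac23)$ | $(2,2,\frac32,\frac12)$ |
| $\hat u^l$ | $0$ | $\frac14$ |

In Case A, formula (12) gives a perfect SE. By Proposition 3.3 ii), formula (5) does not.

In Case B, condition (15) fails at $k=2$, so no perfect SE exists. This case also shows a limitation of the search in [1, Section V]. That search aims at the best total load subject only to $\sum_t\nu_{\mathcal N}(t)=g_{\mathcal N}$ and $0\le\nu_{\mathcal N}(t)\le\sum_i m_i$, which here is $y$ itself. Every feasible load has $\nu_{\mathcal N}(1)+\nu_{\mathcal N}(2)\le10$, and so differs from $y$ by at least $1/2$ in some slot. The stopping test is therefore never met for tolerances below $1/2$.

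## VI. CONCLUSION

We have solved the Stackelberg pricing game of [1] in closed form for all data allowed by the model. One affine price, common to all users, attains the cost of direct control through a unique and strict Nash equilibrium, and this cost is zero exactly when (15) holds. For differentiable prices with positive slope, exact optimality on all instances needs more than the totals of the future profiles. Approximate optimality needs no forecast.

The closed form relies on a common scheduling window and on power limits that do not vary in time. We do not know whether a similar formula exists for individual arrival and departure times, or for users with storage.

## APPENDIX

### A. Proof of Lemma 4.1

If (17) fails, user $i$ lowers its cost by moving a small load from $s$ to $t$. So (17) is necessary for an NE.

Conversely, suppose that (17) holds with multiplier $\kappa_i$. For every $\boldsymbol\nu_i'\in\Omega_i$,

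$$\sum_tD_i(t)[\nu_i'(t)-\nu_i(t)]=\sum_t[D_i(t)-\kappa_i][\nu_i'(t)-\nu_i(t)]\ge0.$$

Under (4) or (16), $u_i^f$ is strictly convex in $\boldsymbol\nu_i$ on $\Omega_i$. Hence (17) implies that $\boldsymbol\nu$ is a strict NE.

The same two arguments show that a feasible point minimizes a differentiable convex function on $\prod_i\Omega_i$ if and only if its partial derivatives satisfy (17) in place of the $D_i(t)$. Under (4), $D_i(t)$ is the partial derivative with respect to $\nu_i(t)$ of

$$\Phi=\sum_t\frac{[\nu_{\mathcal N}(t)+\widetilde r(t)]^2+\sum_i\nu_i(t)^2}{2\widetilde w(t)}.$$

Under (16), $K^{-1}\ln D_i(t)$ is the corresponding partial derivative of

$$\Psi=\frac12\sum_tc(t)^2+\sum_{i,t}\int_0^{\nu_i(t)}\frac{\ln(1+Kz)}K\,dz,$$

and (17) is unchanged when an increasing function is applied to all $D_i(t)$. Both $\Phi$ and $\Psi$ are strictly convex on the nonempty compact convex set $\prod_i\Omega_i$. Each therefore has exactly one minimizer. ∎

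### B. Proof of Lemma 4.2

a) By (7), the inequality $F(t+\xi)\ge X(t)+\xi x(t)$ is equivalent to

$$\xi\,[x(t)-M_j]\le G_j+tM_j-X(t),\qquad 0\le j\le n.$$

Each right side is at least $F(t)-X(t)\ge0$, so $\sigma(t)\ge0$. For $\xi\ge0$, the inequalities with $M_j\ge x(t)$ hold automatically, and the others say that $\xi\le\sigma(t)$. At $\xi=\sigma(t)$ one of them is an equality, which gives (18). For $t=T_0$, the numerator in (10) with $j=n$ is $g_{\mathcal N}-X(T_0)=0$. Hence $\sigma(T_0)=0$.

b) Let $t<T_0$. If $\sigma(t)<1$, then $\theta(t)<t+1\le\theta(t+1)$. Otherwise, put $\xi=\sigma(t)-1\ge0$. By (18) and $x(t)\ge x(t+1)$,

$$F(t+1+\xi)=X(t)+(1+\xi)x(t)\ge X(t+1)+\xi x(t+1).$$

Part a) gives $\sigma(t+1)\ge\xi$, that is, $\theta(t+1)\ge\theta(t)$.

Next, $F(T_0)\ge X(T_0)=g_{\mathcal N}$ forces $T_0m_i\ge g_i$ for all $i$. Thus $\theta(T_0)=T_0\ge\tau_n$.

c) The identity holds at $t=b(t)$, where $\sigma(t)=0$. For $t<b(t)$, (11) gives $\sigma(t)h(t)=(1+\sigma(t+1))h(t+1)$. The identity follows by backward induction within the block.

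d) Let $t<b(t)$. By (18), part b) and the monotonicity of $F$,

$$X(t)+\sigma(t)x(t)=F(\theta(t))\le F(\theta(t+1))=X(t)+(1+\sigma(t+1))x(t+1).$$

Therefore

$$\frac{h(t)}{h(t+1)}=\frac{1+\sigma(t+1)}{\sigma(t)}\ge\frac{x(t)}{x(t+1)}\ge1.$$

So $h$ is nonincreasing on the block. Multiplying these inequalities up to the end of the block, where $h=x$, gives $h(t)\ge x(t)$. ∎

## REFERENCES

[1] J. Cheng, G. Chen, Z. Wu, and Y. Mu, "An optimal pricing formula for smart grid based on Stackelberg game," arXiv:2407.09948, 2024.

[2] L. Deori, K. Margellos, and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," arXiv:1612.01342, 2016.

[3] D. Paccagnan, F. Parise, and J. Lygeros, "On the efficiency of Nash equilibria in aggregative charging games," arXiv:1803.02583, 2018.

[4] M. Mehrabi, O. Karaduman, and S. Wager, "Optimal mechanisms for demand response: An indifference set approach," preprint, 2024.

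[5] J. Shang, M. Mehrabi, X. Zhou, M. Saleh, A. Bernstein, and S. Wager, "Learning to price electricity for optimal demand response," arXiv:2610.00755, 2026.

[6] M. Maljkovic, G. Nilsson, and N. Geroliminis, "A pricing mechanism for balancing the charging of ride-hailing electric vehicle fleets," arXiv:2203.09327, 2022.

[7] C. Swamy, "The effectiveness of Stackelberg strategies and tolls for network congestion games," *ACM Transactions on Algorithms*, vol. 8, no. 4, 2012.

[8] H. Yang and X. Zhang, "Existence of anonymous link tolls for system optimum on networks with mixed equilibrium behaviors," *Transportation Research Part B*, vol. 42, no. 2, pp. 99–112, 2008.

[9] H. Hao and W. Chen, "Characterizing flexibility of an aggregation of deferrable loads," in *53rd IEEE Conference on Decision and Control*, 2014, pp. 4059–4064.

[10] K. Mukhi and A. Abate, "An exact characterisation of flexibility in populations of electric vehicles," arXiv:2306.16824, 2023.

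[11] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Mathematics of Operations Research*, vol. 5, no. 2, pp. 186–196, 1980.

[12] C. H. Lim and S. J. Wright, "Efficient Bregman projections onto the permutahedron and related polytopes," in *Proceedings of AISTATS*, 2016.

[13] Y. M. M. Bishop and S. E. Fienberg, "Incomplete two-dimensional contingency tables," *Biometrics*, vol. 25, no. 1, pp. 119–128, 1969.

[14] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[15] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *Journal of the ACM*, vol. 44, no. 3, pp. 486–504, 1997.
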